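\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{hyperref}

\newcommand{\bm}[1]{\boldsymbol{#1}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tail}{\mathrm{tail}}
\newcommand{\bhh}{\bm{\hat H}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Approximation Theory for Trained Linear Temporal Convolutional Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subtitle{Frozen Random Channels Make Every Local Minimum Near-Optimal}
\titlerunning{Approximation Theory for Trained Linear Temporal CNNs}
\institute{}
\maketitle
\renewcommand*{\proofname}{Sketch of proof}

\begin{abstract}
Approximation theorems for temporal convolutional networks state that good weights exist. We prove that local optimization finds them, for every linear target, once some channels are frozen to a random orthogonal filter bank. Take $K$ layers, $O(K^2r/\eta)$ frozen and trained channels, and dropout on the connections between the two groups. With high probability, every second-order stationary point of the expected loss has squared error at most $1+\eta$ times that of the best network of width $r$. The target need not be representable or generic. Gradient flow reaches such a point from almost every initialization. A descent method attains the bound, up to an additive tolerance, in a number of steps polylogarithmic in the memory length. Without dropout, representable targets are still recovered exactly, while general targets lose a factor of the order of the memory length, which we show to be necessary.
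\keywords{Approximation \and Temporal convolutional neural networks \and Loss landscape \and Tensor trains.}
\end{abstract}

\section{Introduction}

Dilated convolutional networks such as WaveNet \cite{wavenet} cover $l^K$ time steps with $K$ layers of filters of length $l$. Jiang, Li and Li \cite{jll} and Jiang and Li \cite{jl} bound the best approximation error of linear networks of this type. The purpose stated in \cite{jl} is model selection: the theory should predict whether training will succeed on a given target. For this one must know that training comes close to the best approximation.

That is not automatic. The filter is a product of $K$ layers, so the loss has highly degenerate critical points. For $K\ge3$ its gradient and Hessian both vanish at the origin, whatever the target, and there are other saddles whose order grows with the depth \cite{furman}. The guarantees we know for such losses either assume that the target is exactly representable or require an initialization near the solution. They do not cover the situation that approximation theory is about, where the best error is positive.

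We obtain a guarantee for all targets by training on a random affine subspace of the weights. The subspace is chosen without looking at the target and amounts to freezing some channels. Our contributions are the following.
\textbf{1.} We prove a Jackson-type estimate that holds at every second-order stationary point and has the best approximation error as its leading term. Hence the widths needed for training and for approximation differ by a factor $O(K^2)$, polylogarithmic in the memory length.
\textbf{2.} We prove that gradient flow converges to such a point from almost every initialization, and we bound the number of steps of a descent method by a polynomial in $K$.
\textbf{3.} We determine the role of dropout. Without it, local minima can be worse than the best approximation by a factor exponential in $K$. For power-law memory this costs only $O(K)$ additional trained channels.

The main text contains sketches of the proofs. Complete proofs are in the appendix. See \cite{survey} for background on the approximation theory of sequence models.

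\section{Mathematical formulation of the training problem}

Throughout, $\norm\cdot$ is the Euclidean or Frobenius norm, $\norm\cdot_\op$ is the operator norm, and $\sigma_1\ge\sigma_2\ge\cdots$ are the singular values of a matrix, padded with zeros.

\subsubsection{Targets}
As in \cite{jl}, a target $\bm H$ is a causal, time-homogeneous family of continuous linear functionals of an input $\bm x\in\ell^2(\mathbb Z,\R^d)$. Equivalently,
\[
H_t(\bm x)=\sum_{s\ge0}\rho(s)^\top x(t-s),\qquad \norm{\bm H}^2:=\sum_{s\ge0}\norm{\rho(s)}^2<\infty .
\]
The distance $\norm{\bm H-\bhh}$ is the worst-case error over inputs of unit norm. It is also the root mean square error for standard Gaussian white noise inputs.

\subsubsection{Dilated convolution architecture}
Fix $l\ge2$. A linear temporal CNN of depth $K$ computes
\begin{equation}\label{eq:tcn}
z_0=x,\qquad z_i(t)=\sum_{s=0}^{l-1}(W_i^s)^\top z_{i-1}(t-sl^{i-1}),\qquad \hat y=z_K\in\R .
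\end{equation}
Its width is the largest dimension of $z_1,\dots,z_{K-1}$. We write $E_r$ for the infimum of $\norm{\bm H-\bhh}$ over networks of depth $K$ and width at most $r$.

\subsubsection{Frozen and trained channels}
Write $K=m+n$ with $m\ge0$ and $n\ge1$, and set $R=dl^m$. The first $m$ layers form a fixed delay line with output
\[
a_0(t)=\big(x(t),x(t-1),\dots,x(t-l^m+1)\big)\in\R^R .
\]
We number the remaining layers $k=1,\dots,n$. Layer $k$ has dilation $d_k=l^{m+k-1}$. For a sequence $a$ in $\R^R$, let $[a]_k(t)=\sum_{s=0}^{l-1}a(t-sd_k)\otimes e_s\in\R^{lR}$.

The \emph{filter bank} consists of independent Haar distributed orthogonal matrices $(F_k\ \,G_k)$ of size $lR$, for $1\le k<n$. Here $F_k$ has $R$ columns and $G_k$ has $(l-1)R$. We put $G_n=I_{lR}$. The network is
\begin{equation}\label{eq:model}
\begin{aligned}
a_k(t)&=F_k^\top[a_{k-1}]_k(t), && k<n,\\
h_k(t)&=\sum_{s=0}^{l-1}(A_k^s)^\top h_{k-1}(t-sd_k)+B_k^\top G_k^\top[a_{k-1}]_k(t), && k\le n,
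\end{aligned}
\end{equation}
with output $\hat y=h_n$. The sum is absent for $k=1$. The vector $h_k$ has $M_k=\min(M,l^{n-k})$ entries. Only
\[
\theta=(A_2,\dots,A_n,B_1,\dots,B_n)
\]
is trained. The resulting model $\bhh_\theta$ is an ordinary network \eqref{eq:tcn} of width at most $R+M$, with $R$ frozen and $M$ trained channels.

This is not a random feature model. With the $A_k$ fixed, the filters form a space of dimension at most $nlRM$. Such a space captures on average at most a fraction $nlRM/(dl^K)$ of the energy of a pure delay.

\subsubsection{Training loss}
During training, each $B_k$ is kept with probability $p_k\in(0,1]$ and is otherwise replaced by zero. The loss $L(\theta)$ is half the expected squared output error for white noise inputs, up to an additive constant. The choice $p_k=1$ gives the plain mean squared error. The trained model $\bhh_\theta$ always uses all its connections.

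\begin{definition}
A parameter $\theta$ is \emph{second-order stationary} if $\nabla L(\theta)=0$ and $\nabla^2L(\theta)\succeq0$. Every local minimum has this property.
\end{definition}

\section{Approximation results for trained networks}

\subsubsection{Tensor structure of the loss}
Write a lag below $l^K$ as $t_0+\sum_{k=1}^ns_kd_k$, with $0\le t_0<l^m$ and $0\le s_k<l$. Merging $t_0$ with the input coordinate turns the restriction of $\rho$ to these lags into a tensor $T\in\R^R\otimes(\R^l)^{\otimes n}$. The filter of $\bhh_\theta$ gives a tensor $X$ in the same way, and
\[
\norm{\bm H-\bhh_\theta}^2=\norm{T-X}^2+\tail,\qquad \tail:=\sum_{s\ge l^K}\norm{\rho(s)}^2 .
\]
Let $T_{(k)}$ be the $Rl^k\times l^{n-k}$ unfolding of $T$, with columns indexed by $(s_{k+1},\dots,s_n)$. Define
\[
\Omega_0=I_R,\qquad \Omega_k=(\Omega_{k-1}\otimes I_l)F_k,\qquad \Psi_k=(\Omega_{k-1}\otimes I_l)G_k .
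\]
These matrices have orthonormal columns, and $\ran\Omega_{k-1}\otimes\R^l$ is the orthogonal sum of $\ran\Omega_k$ and $\ran\Psi_k$ for $k<n$. Hence the \emph{bands} $\ran\Psi_k\otimes\R^{l^{n-k}}$, $1\le k\le n$, decompose the tensor space orthogonally, as in a wavelet transform. The coefficients of the target in band $k$ are $Y_k=\Psi_k^\top T_{(k)}$.

Let $\bar A_k\in\R^{lM_k\times M_{k-1}}$ be the vertical stack of the matrices $(A_k^s)^\top$, and put
\[
V_n=1,\qquad V_k=(I_l\otimes V_{k+1})\bar A_{k+1}\in\R^{l^{n-k}\times M_k}.
\]
The column of $V_k^\top$ with index $(s_{k+1},\dots,s_n)$ is $A_{k+1}^{s_{k+1}}\cdots A_n^{s_n}$. Unrolling \eqref{eq:model} shows that the paths through $B_k$ contribute the tensor with unfolding $\Psi_kB_kV_k^\top$, which lies in band $k$. Therefore
\begin{equation}\label{eq:loss}
\norm{T-X}^2=\sum_{k=1}^n\norm{Y_k-B_kV_k^\top}^2,\qquad
L(\theta)=\frac12\sum_{k=1}^np_k\norm{Y_k-B_kV_k^\top}^2 .
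\end{equation}
Although the error is measured only at the output, each layer receives its own regression problem. Its data $Y_k$ is a random sketch of the target.

\subsubsection{Complexity measure}
We use the spectral tails
\[
\varepsilon_k(r)^2=\sum_{i>r}\sigma_i(T_{(k)})^2,\qquad 1\le k<n .
\]
The filter $W_1^{s_1}\cdots W_K^{s_K}$ of a network of width $r$ is a tensor train \cite{oseledets}, whose unfoldings have rank at most $r$. The Eckart--Young theorem gives
\begin{equation}\label{eq:EY}
\varepsilon_k(r)^2+\tail\le E_r^2 .
\end{equation}
The higher-order SVD coefficients used in \cite{jl} admit no such inverse estimate. The tensor $(e_0\otimes e_0+\frac12e_1\otimes e_1)^{\otimes K/2}$ is a filter of width two, but it has $2^{K/2}$ nonzero coefficients.

\subsection{Jackson-type and Bernstein-type results}

We begin with representable targets.

\begin{theorem}[Exact recovery]\label{thm:exact}
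Suppose that $\rank T_{(k)}\le\min(M,R)$ for $1\le k<n$. For almost every filter bank and all $p_1,\dots,p_n\in(0,1]$, every second-order stationary point satisfies $X=T$.
\end{theorem}

The main result makes no assumption on the target. Dropout enters through the numbers
\[
\kappa_k=\sum_{i=1}^k\frac{p_i\,l^{-i}}{p_k\,l^{-k}} .
\]
Without dropout $\kappa_k\le l^k$. For $p_k=l^{k-n}$ we have $\kappa_k=k$, and for $p_k=(2l)^{k-n}$ we have $\kappa_k\le2$.

\begin{theorem}[Jackson-type]\label{thm:jackson}
Let $1\le r<M$, $\delta\in(0,1)$ and $R\ge2000K\big(r+\log(4K/\delta)\big)$. Fix any target $\bm H$ and any $p_1,\dots,p_n\in(0,1]$. With probability at least $1-\delta$ over the filter bank, every second-order stationary point satisfies
\begin{equation}\label{eq:main}
\norm{\bm H-\bhh_\theta}^2\le E_r^2+\frac{16r}{\delta}\sum_{k=1}^{n-1}\Big(\frac{\kappa_k}{M-r}+\frac{8k}{R}\Big)\varepsilon_k(r)^2 .
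\end{equation}
In particular, let $\eta\in(0,1]$, $p_k=l^{k-n}$ and $M,R\ge10^4K^2r/(\eta\delta)$. With probability at least $1-\delta$, every second-order stationary point satisfies
\begin{equation}\label{eq:oracle}
\norm{\bm H-\bhh_\theta}^2\le(1+\eta)E_r^2 .
\end{equation}
\end{theorem}
\begin{proof}
The error splits into the parts of the target that are discarded by the individual layers. Suppose that layer $k$ discards a direction that is large in $Y_k$. Changing $B_k$ and $A_{k+1}$ together reassigns the least used channel to that direction, and this produces negative curvature. So the discarded part is small in $Y_k$. Since $Y_k$ is a sketch that training cannot alter, the discarded part of the leading components of $T_{(k)}$ is small as well.
\end{proof}

By \eqref{eq:oracle}, every upper bound on $E_r$, including the rates of \cite{jll,jl}, becomes a bound for trained networks. The choice $p_k=(2l)^{k-n}$ is also of interest. For fixed $\delta$, $M=2r$ trained channels then give squared error $E_r^2+O(\sum_k\varepsilon_k(r)^2)$. If no admissible $R=dl^m$ is large enough for the theorem, one takes $n=1$, where training is linear least squares and gives $X=T$.

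The Bernstein-type converse is immediate. The trained network has width at most $R+M$, so in the setting of \eqref{eq:oracle},
\[
E_{R+M}^2\le\norm{\bm H-\bhh_\theta}^2\le(1+\eta)E_r^2,
\]
and one can take $R+M=O\big(d+lK^2r/(\eta\delta)\big)$. By \eqref{eq:EY}, a small trained error forces small spectral tails and decaying memory. A large trained error shows, with confidence $1-\delta$, that no network of width $r$ is suitable. Thus a target can be learned with few channels if and only if it can be approximated with few channels.

The next result shows that the exponential size of $\kappa_k$ without dropout is not an artifact of the proof.

\begin{proposition}[Sharpness]\label{prop:sharp}
Let all $p_k=1$, $M=l^q$, $R\ge4000M$ and $j=n-q-1\ge15$. There is a target with $E_1^2\le264^2Ml^{2-j}$ such that, with probability at least $1/2$ over the filter bank, $L$ has a local minimum with $\norm{\bm H-\bhh_\theta}^2\ge1/2$.
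\end{proposition}

For fixed $l$, the ratio of the two errors is at least a constant times $\kappa_j/M$, which is the coefficient in \eqref{eq:main}. This factor is harmless when the spectrum decays geometrically.

\begin{corollary}[Long memory without dropout]\label{cor:memory}
Let $d=1$ and $\rho=\rho_0+\rho_1$. Suppose that $\rho_0(t)=\int_{(0,1)}\lambda^t\,d\mu(\lambda)$ is square summable, where $\mu$ is a positive measure. Suppose that $\rho_1$ is the sum of $q'$ weighted delays and the kernel of a stable linear recurrent network with $q''$ states. Let $q=q'+q''$, $r\ge q+2$, $M=2r$, all $p_k=1$, and let $R$ be as in the first part of Theorem~\ref{thm:jackson}. With probability at least $1-\delta$, every second-order stationary point satisfies
\[
\norm{\bm H-\bhh_\theta}^2\le\tail+33\,\delta^{-1}l^K\,4^{q+2-r}\norm{\rho_0}^2 .
\]
\end{corollary}

For example, let $\rho(t)=(1+t)^{-\alpha}$ with $\alpha>1/2$, and fix $l$ and $\delta$. Squared error $\tau$ is then reached with $O(\log\frac1\tau)$ layers, $O(\log\frac1\tau)$ trained channels and $O(\log^2\frac1\tau)$ frozen channels.

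\subsection{Convergence of training}

We consider gradient flow and a discrete method. For $c>0$, put $\tilde B_k=\sqrt{p_k}B_k/c$ and regard $\tilde L=L/c^2$ as a function of $(A,\tilde B)$. This only sets the learning rates of the layers. Call $\theta$ \emph{$\gamma$-stationary} if $\norm{\nabla\tilde L}\le\gamma$ and $\nabla^2\tilde L\succeq-\gamma I$.

Call $\theta$ \emph{orthonormal} if every $\bar A_k$, and hence every $V_k$, has orthonormal columns. Any $\theta$ can be made orthonormal without changing the products $B_kV_k^\top$. For $k=n,\dots,2$, take a thin QR factorization $\bar A_k=\bar A_k'g$, and replace $\bar A_k$, $B_{k-1}$ and (if $k>2$) $\bar A_{k-1}$ by $\bar A_k'$, $B_{k-1}g^\top$ and $(I_l\otimes g)\bar A_{k-1}$.

The \emph{descent method} starts at any orthonormal point with $B=0$ and stops at the first $\gamma$-stationary point. If $\norm{\nabla\tilde L}>\gamma$, it moves along the negative gradient. Otherwise it moves along a direction of curvature below $-\gamma$, oriented to have nonpositive slope. Each step has length $\gamma/(336n^3)$ and is followed by orthonormalization.

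\begin{theorem}[Training]\label{thm:train}
\begin{enumerate}
\item[(a)] For every target, filter bank and $p_1,\dots,p_n$, the flow $\dot\theta=-\nabla L(\theta)$ converges from every initial point. For Lebesgue almost every initial point, the limit is second-order stationary.
\item[(b)] Assume the hypotheses of \eqref{eq:oracle} and $\bm H\ne0$. For $\tau\in(0,1]$, put $c^2=nl^{1-n}\norm{\bm H}^2/\delta$ and $\gamma=\tau\delta/(113K^2r)$. With probability at least $1-2\delta$, the descent method stops after $O\big(K^{12}r^3/(\tau\delta)^3\big)$ steps at a point with
\[
\norm{\bm H-\bhh_\theta}^2\le(1+\eta)E_r^2+\tau\norm{\bm H}^2 .
\]
The implied constant is absolute.
\end{enumerate}
\end{theorem}
\begin{proof}
Conservation laws keep the flow bounded, so it converges and almost surely avoids strict saddles. At orthonormal points the derivatives of $\tilde L$ are bounded by powers of $n$, and the curvature argument behind Theorem~\ref{thm:jackson} tolerates an error $\gamma$.
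\end{proof}

\section{Related works}

Linear recurrent networks have both an approximation theory and an optimization theory \cite{lhel,hmr}. For dilated convolutions, \cite{jll,jl} treat approximation only. Single-channel linear convolutional networks can have non-global local minima \cite{kohn}, and gradient flow on linear convolutional networks converges to a critical point \cite{drt}.

The closest landscape result is by Furman, W\"aldchen, Bei and Hodgkinson \cite{furman}. For representable targets, they show that every minimum-norm local minimum of a tree tensor network is global, and they exhibit saddles of high order. Frandsen and Ge \cite{fg} treat representable Tucker tensors with a regularizer, and Zhang et al.\ \cite{zhang} study local minima of matrix product states in the quantum setting. Levin, Kileel and Boumal \cite{lkb} show that a second-order stationary point of the usual tensor train parametrization need not even be stationary in tensor space. Qin, Wakin and Zhu \cite{qwz} prove convergence from an initialization close to a low-rank solution. Our parametrization is different from the usual one. In exchange, the guarantee covers arbitrary targets and all second-order stationary points. We know of no earlier result with these two properties for tensor trains of arbitrary order.

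Near-best tensor trains can be computed by direct linear algebra, using successive SVDs \cite{oseledets} or sketching \cite{kvv}. This includes error $1+\eta$ at the cost of larger ranks \cite{mwz}. Our claim concerns the loss of a network, and we do not improve the running times of these algorithms. We borrow their sketch-and-solve reasoning. Lemma~\ref{lem:sketch} is a variant of known estimates for tensor train sketches \cite{rr,cdf}, proved here for completeness.

Several other ingredients are known. Obtaining negative curvature from an underused column is the standard argument for low-rank matrix factorizations \cite{journee}. Enlarging the bases of a tensor train to prevent stagnation is used in alternating solvers \cite{amen}. A frozen column that feeds a trained one appears in progressive networks \cite{progressive}, and dropping whole connections appears in \cite{fractal}. Boundedness of the flow through conservation laws follows the approach used for deep linear networks \cite{bah}.

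\section{Conclusion}

With a frozen random filter bank, the best approximation error of a linear temporal CNN predicts the outcome of training for every target. The price is a factor $O(K^2)$ in width. This supports the use of approximation rates for model selection that is proposed in \cite{jl}.

The results concern the parametrization \eqref{eq:model}, white inputs and the exact expected loss. They make no claim about training all weights from a standard initialization. Theorem~\ref{thm:train} counts steps and not samples, and the early connections are kept so rarely that a naive stochastic implementation may need many samples. We have not optimized the constants or the powers of $K$.

\renewcommand*{\proofname}{Proof}
\appendix
\section{Appendix}

\subsection{Structure of second-order stationary points}

Let $Q_k$ be the orthogonal projector onto $\ran V_k$. Since $\ran V_k\subset\R^l\otimes\ran V_{k+1}$, the matrix
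\[
\Delta_k=I_l\otimes Q_{k+1}-Q_k,\qquad 1\le k<n,
\]
is an orthogonal projector. Its range consists of the directions that layer $k$ discards. We also let $Q_k$ and $\Delta_k$ act on tensors, through the last $n-k$ indices. Then $Q_1\preceq\dots\preceq Q_n=I$, the $\Delta_k$ are mutually orthogonal, and $I-Q_k=\sum_{j=k}^{n-1}\Delta_j$.

Let $\Pi_k$ be the projector onto band $k$. It acts only on the indices up to $s_k$, so it commutes with $Q_j$ and $\Delta_j$ for $j\ge k$. Finally, let $\mathcal S_k$ be the vertical stack of the matrices $\sqrt{p_i}\,\Psi_i^\top\otimes I_{l^{k-i}}$ for $i\le k$, and put $S_k=\mathcal S_kT_{(k)}$. Thus $S_k$ stacks $\sqrt{p_1}Y_1,\dots,\sqrt{p_k}Y_k$, each reshaped to have $l^{n-k}$ columns.

\begin{lemma}\label{lem:key}
Fix any filter bank.
\begin{enumerate}
\item[(a)] If $\theta$ is second-order stationary, then
\begin{align}
\norm{T-X}^2&\le\sum_{k=1}^{n-1}\norm{T_{(k)}\Delta_k}^2,\label{eq:split}\\
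p_k\norm{Y_k\Delta_k}_\op^2&\le\sigma_M(S_k)^2\qquad(1\le k<n).\label{eq:curv}
\end{align}
Moreover, $Y_k\Delta_k=0$ whenever $\rank S_k\le M$.
\item[(b)] Let $\theta$ be orthonormal and $\gamma$-stationary, with $\gamma\le1$ and $c^2\ge\sum_kp_k\norm{Y_k}^2$. Then \eqref{eq:split} holds with $\gamma^2c^2/\min_kp_k$ added on the right, and \eqref{eq:curv} holds with $7\gamma c^2$ added on the right.
\end{enumerate}
\end{lemma}

\begin{proof}
We work with $\tilde L$. In case (a) take $c=1$ and $\gamma=0$. An invertible linear change of variables preserves second-order stationarity.

\emph{Splitting the error.} By \eqref{eq:loss},
\[
\norm{T-X}^2=\sum_k\norm{Y_k(I-Q_k)}^2+\sum_k\norm{Y_kQ_k-B_kV_k^\top}^2 .
\]
The first sum equals $\sum_k\sum_{j\ge k}\norm{\Pi_k\Delta_jT}^2$, which is at most $\sum_j\norm{\Delta_jT}^2$. The gradient with respect to $\tilde B_k$ is $\sqrt{p_k}(B_kV_k^\top-Y_k)V_k/c$. So the second sum is zero in case (a) and at most $\gamma^2c^2/\min_kp_k$ in case (b). This proves both versions of \eqref{eq:split}.

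\emph{A two-dimensional section of the Hessian.} Fix $k<n$ with $\Delta_k\ne0$, and write $S=S_k/c$ and $V=V_k$. The first $k$ terms of $\tilde L$ add up to $\frac12\norm{S-UV^\top}^2$. Here $U$ stacks the matrices $\tilde B_iA_{i+1}^{s_{i+1}}\cdots A_k^{s_k}$ for $i\le k$. Its last block is $\tilde B_k$. Neither its other blocks nor the remaining terms of $\tilde L$ involve $\tilde B_k$ or $A_{k+1}$.

Take unit vectors $a\in\R^{(l-1)R}$, $b\in\ran\Delta_k$ and $v\in\R^{M_k}$. Write $b=(I_l\otimes V_{k+1})z$, and let $\hat a$ be $a$ placed in the last block and padded with zeros. Add $t\,av^\top$ to $\tilde B_k$ and $t'zv^\top$ to $\bar A_{k+1}$. Then $UV^\top$ changes by
\[
t\,\hat a(Vv)^\top+t'(Uv)b^\top+tt'\,\hat ab^\top .
\]
Since $V^\top b=0$, the Hessian of $\tilde L$ in $(t,t')$ at the origin is
\begin{equation}\label{eq:hess}
\begin{pmatrix}\norm{Vv}^2&-y\\-y&\norm{Uv}^2\end{pmatrix},\qquad y=\frac{\sqrt{p_k}}{c}\,a^\top Y_kb .
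\end{equation}
This matrix is at least $-\gamma I$. In case (b) this uses $\norm z=1$, which makes the two directions orthonormal.

\emph{Proof of \eqref{eq:curv}.} Suppose that $V$ has a kernel, which can happen only in case (a). Taking $v$ in the kernel forces $y=0$ for all $a$ and $b$, so $Y_k\Delta_k=0$.

Now let $V$ be injective. Then $M_k=M$, since otherwise $V$ is square and $\Delta_k=0$. We may assume $V^\top V=I$. This holds in case (b). In case (a) it is arranged by a substitution
\begin{equation}\label{eq:gauge}
(A_k^s,\ B_k,\ A_{k+1}^s)\mapsto(A_k^sg,\ B_kg,\ g^{-1}A_{k+1}^s),
\end{equation}
which is linear and invertible and preserves $L$ and $\Delta_k$.

Choose $v$ with $\norm{SVv}=\sigma_M(SV)\le\sigma:=\sigma_M(S)$. Vary $\bar A_{k+1}$ in the direction $\bar A_{k+1}vv^\top$, which has unit norm in case (b). The derivative of $\tilde L$ in this direction is $\norm{Uv}^2-\langle Uv,SVv\rangle$. Hence $\norm{Uv}^2\le\sigma\norm{Uv}+\gamma$, which gives $\norm{Uv}^2\le\sigma^2+2\gamma$. By \eqref{eq:hess},
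\[
y^2\le(1+\gamma)(\sigma^2+3\gamma).
\]
In case (a) this is \eqref{eq:curv}. In case (b) we have $\sigma\le1$, so $y^2\le\sigma^2+7\gamma$.

\emph{The case $\rank S_k\le M$ in (a).} We may still assume $V^\top V=I$. If $U$ has a kernel, then \eqref{eq:hess} again gives $Y_k\Delta_k=0$. Otherwise $U^\top U$ is invertible. Stationarity in $A_{k+1}$ reads $U^\top(S-UV^\top)(I_l\otimes V_{k+1})=0$. Thus
\[
U^\top SV=U^\top U,\qquad U^\top S\Delta_k=0 .
\]
By the first identity, $U^\top$ maps $\ran S$ onto $\R^M$. As $\dim\ran S\le M$, it is injective there. The second identity now gives $S\Delta_k=0$, and so $Y_k\Delta_k=0$. \qed
\end{proof}

\subsection{The filter bank as a sketch}

\begin{lemma}\label{lem:sketch}
Let $1\le k<n$, $\omega_k=(l-1)l^{-k}$ and $\Lambda_k=\Psi_k\Psi_k^\top/\omega_k$.
\begin{enumerate}
\item[(a)] $\E\Lambda_k=I$.
\item[(b)] If $R\ge2k$ and $u\perp v$, then $\E(u^\top\Lambda_kv)^2\le(4k/R)\norm u^2\norm v^2$.
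\item[(c)] Let $J$ be a fixed matrix with $q\ge1$ orthonormal columns, let $\delta'\in(0,1)$, and let $R\ge1000k\big(q+\log(2/\delta')\big)$. Then $J^\top\Lambda_kJ\succeq\frac12I$ with probability at least $1-\delta'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a unit vector $x$ and put $\xi(x)=x^\top\Lambda_kx$. The vector $\Psi_k^\top x$ is obtained by applying $F_1^\top\otimes I,\dots,F_{k-1}^\top\otimes I$ and $G_k^\top$ in turn. Each step multiplies the squared norm by $\tr(P\varrho)$. Here $\varrho\succeq0$ has trace one and is determined by the earlier steps, and $P$ is an independent, uniformly random projector in $\R^{lR}$ of rank $a\in\{R,(l-1)R\}$.

Diagonalizing $\varrho$ shows that, given the earlier steps, this factor is a convex combination of variables with the law of $\beta\sim\mathrm{Beta}\big(\frac a2,\frac{lR-a}2\big)$. Its conditional mean is $a/(lR)$. The product of these means is $\omega_k$, which proves (a).

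For an integer $1\le\nu\le R/4$, the moments of the beta law give
\begin{align*}
\E\Big(\frac\beta{\E\beta}\Big)^{\nu}&\le\prod_{i=0}^{\nu-1}\Big(1+\frac{2i}R\Big),&
\E\Big(\frac\beta{\E\beta}\Big)^{-\nu}&\le\prod_{i=1}^{\nu}\Big(1-\frac{2i}R\Big)^{-1}.
\end{align*}
Both products are at most $e^{4\nu^2/R}$. The functions $t^{\pm\nu}$ are convex, so Jensen's inequality and successive conditioning give
\[
\E\,\xi(x)^{\pm\nu}\le e^{4k\nu^2/R},\qquad \E\,\xi(x)^2\le(1+2/R)^k .
\]
The last bound needs no restriction on $R$.

If $R\ge2k$, the variance of $\xi(x)$ is therefore at most $4k/R$. For orthonormal $u,v$ and $x_\pm=(u\pm v)/\sqrt2$ we have $u^\top\Lambda_kv=\frac12\big(\xi(x_+)-\xi(x_-)\big)$. This proves (b).

For (c) take $\nu=\lceil22q+10\log(2/\delta')\rceil$, so that $\nu\le R/(40k)$. If $|\xi-1|>\frac14$, then $|\log\xi|>\frac15$. By Markov's inequality this has probability at most $2e^{4k\nu^2/R-\nu/5}\le2e^{-\nu/10}$. The unit sphere of $\ran J$ has a $\frac14$-net with at most $9^q$ points, and $\norm{J^\top\Lambda_kJ-I}_\op$ is at most twice the maximum of $|\xi-1|$ on the net. Finally, $2\cdot9^qe^{-\nu/10}\le\delta'$. \qed
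\end{proof}

\subsection{Proofs of the approximation results}

\begin{proof}[Theorem~\ref{thm:exact}]
We claim that $\Omega_k^\top$ and $\Psi_k^\top$ are almost surely injective on $\ran T_{(k)}$ for $1\le k<n$. Suppose that $\Omega_{k-1}^\top$ is injective on $\ran T_{(k-1)}$, as is the case for $k=1$. Since $\ran T_{(k)}\subset\ran T_{(k-1)}\otimes\R^l$, the map $\Omega_{k-1}^\top\otimes I_l$ is injective on $\ran T_{(k)}$. The image has dimension at most $R$ and is independent of $(F_k,G_k)$. The kernels of $F_k^\top$ and $G_k^\top$ are uniformly random subspaces of codimension at least $R$, so they almost surely meet this image only in zero. The claim follows by induction.

We have $\rank S_k\le\rank T_{(k)}\le M$. At a second-order stationary point, Lemma~\ref{lem:key}(a) gives $\Psi_k^\top T_{(k)}\Delta_k=0$. Hence $T_{(k)}\Delta_k=0$ for all $k<n$, and \eqref{eq:split} gives $X=T$. \qed
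\end{proof}

\begin{proof}[Theorem~\ref{thm:jackson}]
Let $T^*$ be a nearest point to $T$ in the closed set of tensors whose unfoldings $1,\dots,n-1$ have rank at most $r$. Then $\norm{T-T^*}^2+\tail\le E_r^2$.

For $1\le k<n$, let $D_k$ be $T_{(k)}$ minus its truncated SVD of rank $r$, so that $\norm{D_k}=\varepsilon_k(r)$. Choose $J_k$ with $2r$ orthonormal columns whose span contains both $\ran T^*_{(k)}$ and $\ran(T_{(k)}-D_k)$. Put $N_k=(I-J_kJ_k^\top)T_{(k)}$. None of these objects depends on the filter bank or on $\theta$. By construction,
\[
\norm{N_k}\le\varepsilon_k(r),\qquad N_k=(I-J_kJ_k^\top)(T-T^*)_{(k)} .
\]

\emph{The good event.} Define the random variable
\[
\Xi=\sum_{k=1}^{n-1}\left(\frac{8r\,\norm{\mathcal S_kD_k}^2}{(M-r)\,p_k\omega_k}+8\,\norm{J_k^\top\Lambda_kN_k}^2\right).
\]
Lemma~\ref{lem:sketch}(a) gives $\E\norm{\mathcal S_kD_k}^2=\sum_{i\le k}p_i\omega_i\varepsilon_k(r)^2=\kappa_kp_k\omega_k\varepsilon_k(r)^2$. The columns of $J_k$ are orthogonal to those of $N_k$, so Lemma~\ref{lem:sketch}(b) gives $\E\norm{J_k^\top\Lambda_kN_k}^2\le8rk\,\varepsilon_k(r)^2/R$. By Markov's inequality, with probability at least $1-\delta/2$,
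\begin{equation}\label{eq:Xi}
\Xi\le\frac{16r}\delta\sum_{k=1}^{n-1}\Big(\frac{\kappa_k}{M-r}+\frac{8k}R\Big)\varepsilon_k(r)^2 .
\end{equation}
Apply Lemma~\ref{lem:sketch}(c) with $\delta'=\delta/(2K)$. With probability at least $1-\delta/2$, we have $\Gamma_k:=J_k^\top\Lambda_kJ_k\succeq\frac12I$ for all $k<n$. Fix a filter bank with both properties. The rest of the proof is deterministic.

\emph{The error.} For any $\theta$, put $Z_k=J_k^\top T_{(k)}\Delta_k$, so that $T_{(k)}\Delta_k=J_kZ_k+N_k\Delta_k$. The projectors $\Delta_k$ are mutually orthogonal and $\norm{N_k\Delta_k}\le\norm{\Delta_k(T-T^*)}$. Hence
\begin{equation}\label{eq:lead}
\sum_k\norm{T_{(k)}\Delta_k}^2\le\norm{T-T^*}^2+\sum_k\norm{Z_k}^2 .
\end{equation}
Multiplying the identity for $T_{(k)}\Delta_k$ by $\Gamma_k^{-1}J_k^\top\Lambda_k$ gives
\[
Z_k=\omega_k^{-1}\Gamma_k^{-1}J_k^\top\Psi_k\,Y_k\Delta_k-\Gamma_k^{-1}J_k^\top\Lambda_kN_k\Delta_k .
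\]
Here $\norm{\omega_k^{-1}\Gamma_k^{-1}J_k^\top\Psi_k}^2=\tr(\Gamma_k^{-1})/\omega_k\le4r/\omega_k$. Therefore
\begin{equation}\label{eq:Z}
\norm{Z_k}^2\le\frac{8r}{\omega_k}\norm{Y_k\Delta_k}_\op^2+8\norm{J_k^\top\Lambda_kN_k}^2 .
\end{equation}
The matrix $S_k-\mathcal S_kD_k$ has rank at most $r$, so
\begin{equation}\label{eq:sigma}
(M-r)\,\sigma_M(S_k)^2\le\norm{\mathcal S_kD_k}^2 .
\end{equation}
If $\theta$ is second-order stationary, then \eqref{eq:curv}, \eqref{eq:Z} and \eqref{eq:sigma} give $\sum_k\norm{Z_k}^2\le\Xi$. Combining this with \eqref{eq:split}, \eqref{eq:lead} and \eqref{eq:Xi} proves \eqref{eq:main}.

For \eqref{eq:oracle}, the hypothesis on $R$ implies the earlier one because $\log(4K/\delta)\le4K/\delta$. We have $\kappa_k=k$, $M-r\ge M/2$, and $\varepsilon_k(r)\le E_r$ by \eqref{eq:EY}. So the last term of \eqref{eq:main} is at most $8rK^2\delta^{-1}(2/M+8/R)E_r^2\le\eta E_r^2$. \qed
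\end{proof}

\begin{proof}[Proposition~\ref{prop:sharp}]
Put $z=1/(2\sqrt l)$, $\alpha=8l^{-j/2}$ and $\beta=33l\alpha$. Let $D$ be a standard basis tensor with $s_2=\dots=s_{j+1}=1$. It is a pure delay, so it has width one. Let $J\in\R^{lR\times M}$ have orthonormal columns, put $V^0=e_0^{\otimes j}\otimes I_M$, and define the tensor $N$ by $N_{(1)}=\beta J(V^0)^\top$. The target is $T=D+N$, with zero tail. Then $E_1^2\le\norm N^2=264^2Ml^{2-j}$. Also $D\perp N$, and $\norm{N_{(k)}}_\op=\beta$ for $1\le k\le j$.

Write $\Pi_{>j}=\sum_{k>j}\Pi_k=\Omega_j\Omega_j^\top\otimes I$ and
\[
\zeta=\sum_{k\le j}z^{j+1-k}\norm{\Pi_kD}+\norm{\Pi_{>j}D}.
\]
By Lemma~\ref{lem:sketch}(a), $\E\norm{\Pi_kD}^2\le l^{1-k}$ and $\E\norm{\Pi_{>j}D}^2=l^{-j}$. Hence $\E\zeta\le2l^{-j/2}$. By Markov's inequality and Lemma~\ref{lem:sketch}(c), with probability at least $1/2$ we have both $\zeta\le\alpha$ and $\sigma_M(\Psi_1^\top J)^2\ge\omega_1/2\ge1/4$. Fix such a filter bank.

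For orthonormal $A$, let $P$ be the orthogonal projector $\sum_k\Pi_kQ_k$. Then
\[
f(A):=\min_B2L=\norm{(I-P)T}^2=1-\norm{PD}^2-2\langle PD,N\rangle+\norm{(I-P)N}^2 .
\]
Let $\mathcal K$ be the compact set of orthonormal $A$ with $\sigma_M(A_k^0)^2\ge1-z^2$ for $2\le k\le j+1$. On $\mathcal K$ we have $\norm{A_k^1}_\op\le z$ for these $k$. So $\norm{\Pi_kQ_kD}\le z^{j+1-k}\norm{\Pi_kD}$ for $k\le j$, while $Q_k=I$ for $k>j$. The $k$th unfolding of $\Pi_kQ_kD$ and the $j$th unfolding of $\Pi_{>j}D$ have rank at most one. Hence $\norm{PD}\le\alpha$ and $|\langle PD,N\rangle|\le\alpha\beta$. Keeping only band $1$ in the last term of $f$, we obtain on $\mathcal K$
\begin{equation}\label{eq:f}
f(A)\ge1-\alpha^2-2\alpha\beta+\tfrac14\beta^2\norm{(I-Q_1)V^0}^2 .
\end{equation}

If $A_k^0=I$ for $2\le k\le j+1$, then $PN=N$ and $f\le1$. Suppose instead that one of the inequalities defining $\mathcal K$ is an equality. Then $(V^0)^\top V_1=V_{j+1}(A_2^0\cdots A_{j+1}^0)^\top$ has a singular value at most $\sqrt{1-z^2}$, so $\norm{(I-Q_1)V^0}\ge z$. Since $\beta^2z^2/4>\alpha^2+2\alpha\beta$, \eqref{eq:f} gives $f>1$.

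Thus a minimizer of $f$ on $\mathcal K$ is a local minimizer among all orthonormal $A$. Orthonormalization preserves $L$, and with the positive sign convention for QR it is continuous near orthonormal points and fixes them. So this minimizer, together with $B_k=Y_kV_k$, is a local minimum of $L$. By \eqref{eq:f}, its squared error is at least $1-64(1+66l)l^{-j}\ge1/2$. \qed
\end{proof}

\begin{proof}[Corollary~\ref{cor:memory}]
Each of the $K-1$ unfoldings of the filter has entries $\rho(a+hb)$, where $h$ is a power of $l$ and $0\le a<h$. The part $\rho_1$ contributes rank at most $q$. For $\rho_0$, put $\nu=r-q-2$ and $u=-h\log\lambda$, and write
\[
\lambda^{a+hb}=\lambda^{h(b+1)}\sum_{i\ge0}\frac{u^i(1-a/h)^i}{i!}.
\]
The terms with $i\ge\nu$ contribute at most $\lambda^{h(b+1)}2^{-\nu}e^{2u}=2^{-\nu}\lambda^{h(b-1)}$. Integrate against $\mu$. Every column with $b\ge2$ is then a polynomial in $a$ of degree below $\nu$, up to an entrywise error $2^{-\nu}\rho_0(h(b-1))$. As $\rho_0$ is nonincreasing, $\sum_{b\ge2}h\,\rho_0(h(b-1))^2\le\norm{\rho_0}^2$.

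Keeping the columns $b=0,1$ exactly, we see that every unfolding is within squared distance $\epsilon^2:=4^{-\nu}\norm{\rho_0}^2$ of rank $r$. The squared error of the best tensor train of rank $r$ is at most the sum of these squared distances \cite{oseledets}, so $E_r^2\le\tail+K\epsilon^2$. The last term of \eqref{eq:main} is at most $16\delta^{-1}\sum_{k<n}(l^k+1)\epsilon^2\le32\delta^{-1}l^K\epsilon^2$. \qed
\end{proof}

\subsection{Proof of the convergence results}

\begin{proof}[Theorem~\ref{thm:train}(a)]
Set $A_1=0$. Differentiating the invariance \eqref{eq:gauge} at $g=I$ in symmetric directions shows that the flow conserves
\[
\mathcal I_k=B_k^\top B_k+\sum_s(A_k^s)^\top A_k^s-\sum_sA_{k+1}^s(A_{k+1}^s)^\top,\qquad 1\le k<n .
\]
Since $L$ decreases, each $B_kV_k^\top$ stays bounded. All these quantities are homogeneous polynomials of positive degree in $\theta$. If a trajectory were unbounded, then $\theta/\norm\theta$ would have a limit point of norm one at which all $\mathcal I_k$ and all $B_kV_k^\top$ vanish.

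Consider such a point. Let $k<n$, and let $v\ne0$ be a row vector in the span of the rows of $B_k$ and of the $A_k^s$. From $v\mathcal I_kv^\top=0$ we get $vA_{k+1}^s\ne0$ for some $s$, and this vector lies in the corresponding span for $k+1$. Starting from a nonzero row of $B_k$ and iterating would give a nonzero entry of $B_kV_k^\top$. So every $B_k$ vanishes. Taking traces of the $\mathcal I_k$ now gives $\norm{A_n}=\dots=\norm{A_1}=0$, a contradiction.

Every trajectory is therefore bounded. A bounded gradient trajectory of a real analytic function converges to a critical point \cite{loj}. The time-one map of the flow is smooth and has an invertible derivative. At a critical point this derivative is $\exp(-\nabla^2L)$, which has an eigenvalue above one unless the point is second-order stationary. For a $C^1$ map with everywhere invertible derivative, the points whose orbits converge to fixed points with an eigenvalue of modulus above one form a null set \cite{lee}. This proves (a). \qed
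\end{proof}

\begin{proof}[Theorem~\ref{thm:train}(b)]
Lemma~\ref{lem:sketch}(a) gives $\E\norm{Y_k}^2=\omega_k\norm T^2$ for $k<n$, and hence $\E\norm{Y_n}^2=l^{1-n}\norm T^2$. So $\E\sum_kp_k\norm{Y_k}^2\le\delta c^2$. With probability at least $1-2\delta$, we have $\sum_kp_k\norm{Y_k}^2\le c^2$ and the good event in the proof of Theorem~\ref{thm:jackson} holds. Assume both. Then $\tilde L\le\frac12$ at the starting point.

\emph{Number of steps.} At an orthonormal point with $\tilde L\le\frac12$ we have $\norm{\tilde B}\le2$. Let $\phi(t)=\sum_i\phi_it^i$ be the polynomial obtained by restricting $\tilde L$ to a line through this point with unit direction. For complex $|t|\le1/n$, the perturbed $V_k$ have operator norm at most $(1+1/n)^n\le e$, and the perturbed $\tilde B$ has norm at most $3$. Hence $|\phi(t)|\le\frac12(1+3e)^2\le42$. Cauchy's estimate gives $|\phi_i|\le42n^i$.

Let $t=\gamma/(336n^3)$. In a gradient step $\phi_1<-\gamma$, so
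\[
\phi(t)-\phi(0)\le-\gamma t+84n^2t^2\le-\gamma t^2/4 .
\]
In a curvature step $\phi_1\le0$ and $\phi_2<-\gamma/2$, so
\[
\phi(t)-\phi(0)\le-\gamma t^2/2+84n^3t^3=-\gamma t^2/4 .
\]
Orthonormalization does not change $\tilde L$. The method therefore stops after at most $2/(\gamma t^2)=O(n^6/\gamma^3)$ steps, which is the stated bound.

\emph{Error.} The final point is orthonormal and $\gamma$-stationary. Inequalities \eqref{eq:lead}, \eqref{eq:Z} and \eqref{eq:sigma} hold for every $\theta$. Combine them with Lemma~\ref{lem:key}(b) in place of Lemma~\ref{lem:key}(a). Since $p_k\omega_k=(l-1)l^{-n}$, the bound \eqref{eq:oracle} increases by at most
\[
\frac{\gamma^2c^2}{p_1}+\sum_{k=1}^{n-1}\frac{56r\gamma c^2}{p_k\omega_k}
\le\big(n\gamma^2+112n^2r\gamma\big)\frac{\norm{\bm H}^2}{\delta}\le\tau\norm{\bm H}^2 .
\]
This proves (b). \qed
\end{proof}

\end{document}
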